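# Negative alignment for ultramaximal monotone operators by one separation

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Throughout, $E$ is a real Banach space, $E^*$ and $E^{**}$ are its dual and bidual, and $x\mapsto\widehat x$ is the canonical isometry of $E$ into $E^{**}$. A multifunction $S\colon E\to 2^{E^*}$ has graph

$$G(S):=\{(s,s^*)\in E\times E^*\colon\ s^*\in Ss\},$$

and is *monotone* when $\langle s-u,s^*-u^*\rangle\ge0$ for all $(s,s^*),(u,u^*)\in G(S)$. A linear map $T\colon D\to E^*$ on a subspace $D$ of $E$, bounded or not, is identified with the multifunction whose graph is $\{(s,Ts)\colon s\in D\}$.

This note concerns two properties introduced by Bauschke and Simons in [1]. The first was formulated there for linear maps, and by Yao in [13] for multifunctions.

**Definition 0.1.** A monotone multifunction $S$ is *ultramaximal monotone* if every $(z^*,z^{**})\in E^*\times E^{**}$ satisfying

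$$(s,s^*)\in G(S)\quad\Longrightarrow\quad\langle s^*-z^*,\widehat s-z^{**}\rangle\ge0\tag{0.1.1}$$

is equal to $(w^*,\widehat w)$ for some $(w,w^*)\in G(S)$. This forces $G(S)\ne\emptyset$, since (0.1.1) is vacuous for an empty graph.

**Definition 0.2.** A monotone multifunction $S$ is *of type (NA)* if to each $(x,x^*)\in(E\times E^*)\setminus G(S)$ there corresponds $(w,w^*)\in G(S)$ with

$$w\ne x,\quad w^*\ne x^*\quad\text{and}\quad\langle w-x,w^*-x^*\rangle=-\|w-x\|\|w^*-x^*\|.$$

The main theorem of [1], Theorem 3.5, states that *every linear ultramaximal monotone operator is of type (NA)*. Its proof rests on a duality theorem for the sum of a convex function and the squared norm of an affine map, quoted from [10], Theorem 7.2. Yao removed the assumption of linearity in [13], Theorem 3.12. His proof passes through Fitzpatrick functions, a sum theorem, and a description of the interior of the range of an ultramaximal monotone operator. For reflexive $E$, there are short proofs that combine the Fitzpatrick function with Fenchel duality or the sandwich theorem: see Simons–Zălinescu [12], Borwein [2] and Simons [11].

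We shall prove the theorem of Bauschke and Simons, in Yao's more general form, by separating two explicit convex sets in $E\times E^*\times\mathbb R$. They lie on opposite sides of the surface $t=\langle y,y^*\rangle$, and the slope of a hyperplane between them is the required point of the graph. No minimax theorem, compactness argument, conjugate function or earlier result on monotone operators is needed.

Only the shorter route is claimed here. The convex hull in Lemma 1.1 is the geometric form of a known convexification, for which see [10], Fitzpatrick [4], Burachik–Svaiter [3] and Penot [5], and the identity that proves the lemma is classical. The closing step, in which the point supplied by ultramaximality is put back into the inequality that produced it, comes from [1]. Section 2 compares the proofs in more detail.

Our one tool is the Hahn–Banach separation theorem (see [7], Theorem 3.4(a)).

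**Theorem 0.3.** *Let $A$ and $B$ be disjoint nonempty convex subsets of a real normed space, with $B$ open. Then there are a continuous linear functional $L$ and $c\in\mathbb R$ such that $L\ge c$ on $A$ and $L<c$ on $B$.*

## 1. The negative alignment of ultramaximal monotone operators

We start by checking that the first of the two convex sets lies on or above the surface.

**Lemma 1.1.** *Let $S\colon E\to2^{E^*}$ be monotone, and let $A$ be the convex hull of*

$$\{(s,s^*,\langle s,s^*\rangle)\colon\ (s,s^*)\in G(S)\}.$$

*Then $t\ge\langle y,y^*\rangle$ for all $(y,y^*,t)\in A$.*

**Proof.** If $(y,y^*,t)$ is the convex combination $\sum_i\lambda_i(s_i,s_i^*,\langle s_i,s_i^*\rangle)$, then

$$t-\langle y,y^*\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle s_i-s_j,s_i^*-s_j^*\rangle\ge0.\qquad ▌$$

**Theorem 1.2.** *Let $S\colon E\to2^{E^*}$ be ultramaximal monotone and $(x,x^*)\in E\times E^*$. Then there exists $(w,w^*)\in G(S)$ such that*

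$$\|w-x\|=\|w^*-x^*\|\quad\text{and}\quad\langle w-x,w^*-x^*\rangle=-\|w-x\|\|w^*-x^*\|.\tag{1.2.1}$$

*In particular, $S$ is of type (NA).*

**Proof.** Translating $G(S)$ by a point of $E\times E^*$ preserves ultramaximal monotonicity, so we may take $(x,x^*)=(0,0)$. Let $A$ be as in Lemma 1.1, and let $B$ be the open convex set

$$B:=\bigl\{(y,y^*,t)\in E\times E^*\times\mathbb R\colon\ t<-\max\{\|y\|^2,\|y^*\|^2\}\bigr\}.$$

On $B$ we have $t<-\|y\|\|y^*\|\le\langle y,y^*\rangle$, so $A\cap B=\emptyset$. Take $L$ and $c$ from Theorem 0.3, and write

$$L(y,y^*,t)=\mu t-\langle y,z^*\rangle-\langle y^*,z^{**}\rangle,$$

where $\mu\in\mathbb R$, $z^*\in E^*$ and $z^{**}\in E^{**}$. A point of $A$ enters $B$ when its last coordinate is lowered far enough. Thus $\mu>0$, and we rescale $L$ and $c$ so that $\mu=1$.

Put $r:=\frac12(\|z^*\|+\|z^{**}\|)$. The set $B$ contains every $(y,y^*,t)$ with $\|y\|\le r$, $\|y^*\|\le r$ and $t<-r^2$. Taking the supremum of $L$ over these points gives

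$$c\ge-r^2+r\|z^*\|+r\|z^{**}\|=r^2.$$

Hence $L\ge r^2$ on $A$. So, for all $(s,s^*)\in G(S)$,

$$\begin{aligned}
\langle s^*-z^*,\widehat s-z^{**}\rangle
&=L(s,s^*,\langle s,s^*\rangle)+\langle z^*,z^{**}\rangle\\
&\ge r^2+\langle z^*,z^{**}\rangle\\
&\ge r^2-\|z^*\|\|z^{**}\|=\tfrac14\bigl(\|z^*\|-\|z^{**}\|\bigr)^2\ge0.
\end{aligned}\tag{1.2.2}$$

By ultramaximality, $(z^*,z^{**})=(w^*,\widehat w)$ for some $(w,w^*)\in G(S)$. When $(s,s^*)=(w,w^*)$, the left side of (1.2.2) is zero, so every inequality there is an equality. The last two give $\langle w,w^*\rangle=-\|w\|\|w^*\|$ and $\|w\|=\|w^*\|$, which is (1.2.1).

Finally, if $(x,x^*)\notin G(S)$ then $(w,w^*)\ne(x,x^*)$, so the two equal norms in (1.2.1) are positive. Thus $S$ is of type (NA). ▌

The theorem of Bauschke and Simons is the following special case.

**Corollary 1.3.** *If $D$ is a subspace of $E$, then every ultramaximal monotone linear map $T\colon D\to E^*$, bounded or not, is of type (NA).*

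**Proof.** Apply Theorem 1.2 with $G(S)=\{(s,Ts)\colon s\in D\}$. ▌

## 2. Comparison with earlier proofs

Yao deduces type (NA) from a surjectivity statement, which is part of [13], Corollary 3.6. With Theorem 1.2 available, the deduction can be made in the other direction. Define the duality map by

$$Jw:=\{u^*\in E^*\colon\ \langle w,u^*\rangle=\|w\|^2=\|u^*\|^2\}\quad(w\in E).$$

**Corollary 2.1.** *If $S\colon E\to2^{E^*}$ is ultramaximal monotone, then the range of $S+J$ is $E^*$.*

**Proof.** Given $x^*\in E^*$, apply Theorem 1.2 with $x=0$. Then $w^*\in Sw$, and (1.2.1) says that $x^*-w^*\in Jw$. ▌

For reflexive $E$, ultramaximal and maximal monotonicity coincide, and Corollary 2.1 becomes Rockafellar's surjectivity theorem (see [6], and [11], Theorem 6.3).

**Remark 2.2.** The proof in [1] verifies that $s\mapsto\langle s,Ts\rangle$ is convex, puts the Euclidean product norm on $E\times E^*$, identifies the dual norm, and applies the duality theorem quoted as [1], Theorem 3.4. The existence of $(z^*,z^{**})$ is therefore established outside that paper.

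The quoted theorem can be replaced by Fenchel duality, as in the reflexive arguments of [11] and [12]. One then needs the duality theorem, which is itself derived from a separation argument, together with the conjugate of the squared norm.

The proof of Theorem 1.2 belongs to the same Hahn–Banach family, but it omits these intermediate results. The separation is applied to the lifted graph itself. Because $B$ is defined by a maximum, $y$ and $y^*$ range independently over two balls, and the estimate $c\ge r^2$ needs only the definition of the norm of a functional. The single chain (1.2.2) then gives the hypothesis (0.1.1), the alignment and the equality of the norms. Neither the linearity of the operator nor the completeness of $E$ is used.

**Remark 2.3.** Some nonconstructive step such as Theorem 0.3 is unavoidable, even for Corollary 1.3. If ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property (Shelah, [9]). In that theory, the canonical map of $\ell^1$ into $(\ell^\infty)^*$ is onto (see [8], Chapter 29).

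Working in that theory, we adapt [1], Example 0.4. Let $E=\ell^1$, and let $T=0$ on all of $E$. Then (0.1.1) forces $z^*=0$, and $z^{**}=\widehat w$ for some $w\in E$, so $T$ is ultramaximal monotone. Take $x=0$ and $x^*=(1-1/n)_{n\ge1}$. If $T$ were of type (NA), there would be a nonzero $w\in\ell^1$ with

$$\sum_n(1-1/n)w_n=\sum_n|w_n|,$$

which is impossible. So, provided that ZF is consistent, Corollary 1.3 cannot be proved from ZF and dependent choice alone.
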